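# Linear VC Bounds for High-Order Sigmoidal Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Macintyre and Sontag proved that every sigmoidal network with polynomial nodes has finite VC dimension. Karpinski and Macintyre later gave a bound which, for a fixed number of units, is quadratic in the number of weights. We show that if the wiring among the units and the number $m$ of inputs are fixed, and the nodes have degree $d$ in the inputs, then the VC dimension is $O(d^m)$. When all coefficients are adjustable this is linear in the number of weights, which is optimal. Weights and inputs are arbitrary reals, and all activations definable from the exponential are allowed. We also lower the quartic bound for several families of wide arctangent networks. An example shows that restricted analytic activations admit no uniform rate in $d$.

## 1 Introduction

Each unit of a feedforward network evaluates a polynomial in the inputs and in the outputs of earlier units, and passes the result through an activation, most often $\sigma_s(z)=1/(1+e^{-z})$. The network is called first-order if these polynomials are affine, and high-order (or "sigma-pi") in general. The number of examples needed to train it is governed by its Vapnik–Chervonenkis dimension.

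The main theorem of Macintyre and Sontag [17] says that this dimension is finite for every high-order architecture whose activations are definable from the exponential and restricted analytic functions. For a recent extension of the finiteness statement, see [13].

The best published bound that we know for the standard sigmoid, with real inputs and unrestricted weights, is due to Karpinski and Macintyre [10]. For $r$ weights, $k$ units and polynomials of degree $\delta$, it is
$$O\big(r^2k^2+rk\log(rk\delta)\big).\tag{1}$$
Their method gives the same order for the arctangent. Koiran and Sontag [12] constructed networks, with a growing number of units, whose VC dimension is $\Omega(r^2)$. Nearly linear upper bounds are known for piecewise polynomial activations at fixed depth [2], and for two-layer sigmoid networks on bounded integer inputs [3]. Both results reduce the question to one about polynomials.

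This paper improves (1) by a power in the following cases. No restriction is placed on the size of weights or inputs.

| Architecture | From (1) | Here |
|---|---|---|
| High-order sigmoid network of any depth, wiring and input dimension fixed, all $r$ coefficients adjustable | $O(r^2)$ | $\Theta(r)$ |
| First-order, two inputs, $h$ arctangent units followed by $O(1)$ further units | $O(h^4)$ | $O(h^2)$ |
| The same with three inputs | $O(h^4)$ | $O(h^3)$ |
| The same with any number $m$ of inputs, and prescribed weights leaving the first layer | $O(m^2h^4)$ | $O(m^2h^2)$ |

The first line is the main result. It holds for every activation definable in the real exponential field.

The quadratic term in (1) comes from applying Khovanskii's theorem to $r$ copies of the network in weight space. For the first three lines we count in input space, where only $m$ copies interact at a time. This exchange of roles goes back to Assouad [1]; see also Chazelle and Welzl [7]. Combined with the usual form of Khovanskii's theorem [11, 15], however, it gives about $d^{m(k+1)}$, which is no better than (1).

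Two further steps bring this down to $d^m$. First, we run Khovanskii's argument with separate degrees for the inputs and for the auxiliary variables. Second, we remove the logarithmic loss in Assouad's argument by cutting a shattered set with a polynomial partition of Guth and Katz [8], and then using a *bounded* number of networks to subdivide many cells at once.

The other ingredients are also borrowed. Proposition 4.4 follows Warren [21]. Treating a sum of logarithms as a single function with rational differential is the device of Bihan and Sottile [6]. Polynomial bounds for the topology of one shallow arctangent network are due to Bianchini and Scarselli [5]; for related work on sigmoid networks, see [14]. Polynomial partitions have been applied to Pfaffian sets in [16].

Our results fall short of an improvement for all architectures. The constant in the main theorem is exponential in $(mk)^2$. For sigmoid networks with many units or many inputs, (1) remains the better estimate, and we do not lower its worst-case exponent four.

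## 2 Feedforward Networks

We separate the wiring among the units from the way in which weights and inputs enter.

**Definition 2.1** A *skeleton* $S$ consists of activations $\sigma_1,\dots,\sigma_k:\mathbb R\to\mathbb R$, where $k\ge0$, and, for each $l=1,\dots,k+1$, a finite set $E_l$ of monomials in $y_1,\dots,y_{l-1}$. The monomial $1$ is allowed. Let $t=\sum_l|E_l|$, and let $b\ge3$ be a bound for the degrees of the monomials. For $v\in\mathbb R^t$, define successively
$$z_l=\sum_{y^\alpha\in E_l}v_{l,\alpha}\,y^\alpha,\qquad y_l=\sigma_l(z_l),$$
and put $\Phi_S(v)=z_{k+1}$. □

**Definition 2.2** An *architecture* $\mathcal A$ with skeleton $S$, $m$ inputs, $r$ weights and *input degree* $d\ge1$ is a polynomial map $p:\mathbb R^r\times\mathbb R^m\to\mathbb R^t$ of degree at most $d$ in the second argument. Its *behavior* is
$$\beta(w,x)=\Phi_S(p(w,x)).$$
It is *full* if every coefficient of $p(w,\cdot)$, up to degree $d$, is a separate weight. In that case $r=t\binom{m+d}{m}$. □

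Every architecture in the sense of [17] has this form, as one sees by expanding each node polynomial in the outputs of the earlier units. The degree in $w$ is unrestricted.

A set or function is *exp-definable* if it is first-order definable, with parameters, in $(\mathbb R,+,\cdot,<,\exp)$. Examples are $\sigma_s$, $\tanh$, the Gaussian, $\log(1+e^z)$, and the threshold function. We call $\sigma_s$, $\tanh$ and $\arctan$ the *standard* activations. A skeleton is *admissible* if one of the following holds:

- all its activations are exp-definable;
- each activation is either $\arctan$ or a continuous exp-definable function.

**Definition 2.3** An architecture *with a wide layer* of $h\ge1$ units is defined in the same way, except that the components of $p$ have the form
$$p_i(w,x)=P_{i,0}(w,x)+\sum_{j=1}^hc_{ij}(w)\arctan P_j(w,x).\tag{2}$$
Here the $c_{ij}$ are polynomials, and the $P$'s are polynomials of degree at most $d$ in $x$. The $h$ new units are not counted in the skeleton. □

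The choice $k=0$, $t=1$, $d=1$ covers the ordinary arctangent network with one hidden layer.

## 3 Statements of Main Results

Constants implied by $O(\cdot)$ in the theorems are absolute.

### 3.1 Vapnik–Chervonenkis Dimension

A class $\mathcal F$ of real functions *shatters* a finite set $X$ if every subset of $X$ equals $\{x\in X:f(x)>0\}$ for some $f\in\mathcal F$. The supremum of the sizes of shattered sets is $\mathrm{VC}(\mathcal F)$. We write $\mathrm{VC}(\mathcal A)$ when $\mathcal F=\{\beta(w,\cdot):w\in\mathbb R^r\}$.

**Theorem 1** *For every admissible skeleton $S$ and every $m$ there is a constant $C$ such that each architecture with skeleton $S$, $m$ inputs and input degree $d$ satisfies*
$$\mathrm{VC}(\mathcal A)\le C\,d^m .$$
*For standard activations one may take $\log C=O\big(m^2(k+1)^2+m(k+1)\log b\big)$.*

**Corollary 3.1** Suppose in addition that $\mathcal A$ is full, and that $\Phi_S$ takes both a positive and a nonpositive value. Then
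$$r/t\le\mathrm{VC}(\mathcal A)\le m!\,C\,r/t.\qquad\square$$

Thus the order of growth is determined exactly. The skeleton may even grow slowly. For full architectures with standard activations and bounded $b$, the condition $m^2(k+1)^2=o(\log r)$ gives $\mathrm{VC}(\mathcal A)\le r^{1+o(1)}$.

**Remark 3.2** Theorem 1 also applies to first-order networks on data of low intrinsic dimension. If the inputs range over the image of a polynomial map $\mathbb R^\mu\to\mathbb R^m$ of degree $d$, then the VC dimension on that image is at most $C(S,\mu)\,d^\mu$, however large $m$ is. □

### 3.2 Pseudo-Dimension

The pseudo-dimension $\mathrm{PD}(\mathcal A)$ is the VC dimension of the functions $(x,u)\mapsto\beta(w,x)-u$. The additional input does not raise the exponent.

**Theorem 2** *Theorem 1 remains true with $\mathrm{PD}$ in place of $\mathrm{VC}$.*

### 3.3 Wide Arctangent Layers

**Theorem 3** *For every admissible skeleton $S$ and every $m$ there is a constant $C$ such that each architecture with skeleton $S$, $m$ inputs, input degree $d$ and a wide layer of $h$ units satisfies*
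$$\mathrm{VC}(\mathcal A)\le\mathrm{PD}(\mathcal A)\le C\,(hd)^m .$$

For $d=1$ this improves (1) when $m\le3$. The next result gives a saving in every input dimension.

**Theorem 4** *Consider a first-order network with a first layer of $h$ arctangent units and $k$ further hidden units with standard activations. Suppose that the coefficients on the edges leaving the first layer are fixed, arbitrary real numbers, and that $r\ge1$ of the other coefficients are adjustable. Then*
$$\mathrm{VC}(\mathcal A)=O\big(r^2(k+1)^2+r\log(2h)\big).$$

Here (1) gives $O(r^2(h+k)^2)$. The case $k=0$ is the soft committee machine with arctangent units.

## 4 Some Facts on Exponential Equations

We use the following published results.

**Fact A** (Wilkie [22]). Every exp-definable set is a coordinate projection of a set
$$\{u\in\mathbb R^n:F(u_1,\dots,u_n,e^{u_1},\dots,e^{u_n})=0\},$$
where $F$ is a real polynomial.

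**Fact B** ([19, 20, 22]). The real exponential field is o-minimal, and so is its expansion by restricted analytic functions, in which $\arctan$ is definable. In either structure, each definable set is a finite union of sets $A\setminus A'$ with $A,A'$ closed and definable. The image of a definable map $\mathbb R^m\to\mathbb R^{m+1}$ has measure zero.

**Fact C** (bihomogeneous Bézout inequality [18]). Let $n=m+N$. Suppose that $F_i(x,y)$, for $i=1,\dots,n$, has degree at most $a_iD$ in $x\in\mathbb C^m$ and at most $a_ib$ in $y\in\mathbb C^N$. Then $F_1=\dots=F_n=0$ has at most $\binom nm D^mb^N\prod_i a_i$ isolated solutions.

**Fact D** (polynomial ham sandwich theorem; see [8]). Given fewer than $\binom{\delta+m}{m}$ finite subsets of $\mathbb R^m$, there is a nonzero polynomial of degree at most $\delta$ that is positive on at most half of each subset and negative on at most half of each subset.

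### 4.1 Systems with Two Degrees

An *arctangent sum of height at most $D$* is a function
$$p(x)=P_0(x)+\sum_{j\ge1}c_j\arctan P_j(x),$$
where the $c_j$ are real and $\deg P_0+2\sum_{j\ge1}\deg P_j\le D$. Put $Q=\prod_{j\ge1}(1+P_j^2)$. Then $Q$ and the coefficients of $Q\,dp$ are polynomials of degree at most $D$.

We work on $\mathbb R^m\times\mathbb R^N$ with coordinates $(x,y)$. A polynomial has *bidegree* $(D,b)$ if its degree is at most $D$ in $x$ and at most $b$ in $y$. We always assume $D\ge1$ and $b\ge2$.

A *special equation* is an equation $\psi=c$, with $c$ real and $\psi$ of one of the following kinds. Here $u$ and $v$ are distinct coordinates of $y$.

| Kind | $\psi$ | Associated form $\omega$ |
|---|---|---|
| (i) | $ve^{-u}$ | $dv-v\,du$ |
| (ii) | $v-\arctan u$ | $(1+u^2)\,dv-du$ |
| (iii) | $v-p(x)$, with $p$ of height at most $D$ | $Q\,dv-Q\,dp$ |

In each case $d\psi$ is a positive smooth multiple of $\omega$ on the whole space, and the coefficients of $\omega$ have bidegree $(D,b)$.

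**Definition 4.1** A *system of type* $(N,b,D)$ consists of finitely many polynomial equations of bidegree $(D,b)$ and finitely many special equations. We require that the variable $v$ of each special equation occur in no other special equation.

A function $f:\mathbb R^m\to\mathbb R$ has *type* $(N,b,D)$ if it is continuous and its graph is the image of the solution set of such a system under $(x,y)\mapsto(x,y_1)$. □

The requirement on $v$ can always be met by introducing copies of variables. It ensures that the special equations define a closed submanifold, and that there are at most $N$ of them. A function of a given type also has every larger type.

The next proof is Khovanskii's [11], with two degrees recorded in place of one. Say that a polynomial has *grade* $a\ge1$ if it has bidegree $(aD,ab)$. Special equations are given grade $1$.

**Proposition 4.2** Consider $n=m+N$ equations on $\mathbb R^m\times\mathbb R^N$, of which $q$ are special and the rest polynomial. If their grades sum to at most $A$, the number of nondegenerate solutions is at most
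$$\big(2^{q+1}(A+2)\big)^n\,b^ND^m .$$

*Proof.* We use induction on $q$. For $q=0$ the bound follows from Fact C.

Let $q\ge1$, let the last equation be the special equation $\psi=c$, and let $Z$ be a finite set of nondegenerate solutions. By Sard's theorem we may perturb the right-hand sides of the first $n-1$ equations to a regular value. A small perturbation moves the points of $Z$ but keeps them distinct and nondegenerate. The first $n-1$ equations now define a smooth curve $\Gamma$, closed in $\mathbb R^n$.

Let $J$ be the determinant whose rows are the differentials of the polynomials and the forms $\omega$ of the special equations. It is a polynomial of grade $A$. On $\Gamma$ it vanishes exactly at the critical points of $\psi|_\Gamma$. Changing its sign if necessary, assume that $J>0$ on at least half of $Z$. Choose $R$ so that $\rho=R-|x|^2-|y|^2$ is positive on $Z$, and put $G=\rho J$.

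The function $\psi$ has no critical point on any component of $\Gamma\cap\{\rho>0,\ J>0\}$. Each component is therefore an open arc on which $\psi$ is injective, so it contains at most one point of $Z$.

Suppose that such an arc contains $z\in Z$, and let $0<\varepsilon<G(z)$. The part of the arc where $G\ge\varepsilon$ is compact. Hence $G$ takes the value $\varepsilon$ on both sides of $z$. Taking for $\varepsilon$ a small regular value of $G|_\Gamma$, we see that replacing $\psi=c$ by $G=\varepsilon$ gives a system with at least $|Z|$ nondegenerate solutions.

The new system has $q-1$ special equations. Since $G$ has grade $A+2$, its grades sum to at most $A'=2A+2$. As $A'+2=2(A+2)$, the induction hypothesis gives the bound. ∎

### 4.2 Connected Components

Put $B(n,b)=2^{10n^2}b^{2n}$.

**Proposition 4.3** The solution set $V$ of a system of type $(N,b,D)$ has at most $B(m+N,b)\,D^m$ connected components.

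*Proof.* Write $n=m+N$ and $z=(x,y)$. Let $L$ be the manifold defined by the special equations $\psi_j=c_j$, $j=1,\dots,q$. Let $F$ be the sum of the squares of the polynomials in the system.

If $V$ has at least $M$ components, it can be partitioned into $M$ nonempty closed sets $V_1,\dots,V_M$. Choose $R$ so that each of them meets $\{|z|\le R\}$. Choose pairwise disjoint open neighborhoods $U_i$ of the compact sets $V_i\cap\{|z|\le R+2\}$. For $|a|\le1$, let
$$H(z)=F(z)+\varepsilon|z-a|^2,\qquad T=\{z\in L:H(z)\le\varepsilon(R+1)^2\}.$$
The set $T$ is compact and meets every $U_i$. It lies in
$$\{z\in L:|z|\le R+2,\ F(z)\le\varepsilon(R+1)^2\},$$
which is contained in $\bigcup_i U_i$ when $\varepsilon>0$ is small. Hence $H|_L$ has a local minimum in each $U_i$.

Fix such an $\varepsilon$. Varying $a$ adds a linear function to $H$, so by Sard's theorem $H|_L$ is a Morse function for almost every $a$. Its $M$ local minima then give nondegenerate solutions $(z,\lambda)$ of
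$$dH=\sum_j\lambda_j\omega_j,\qquad\psi_j=c_j\quad(j=1,\dots,q).$$
Indeed, rescaling each $\lambda_j$ by a positive smooth function of $z$ turns these into the usual Lagrange equations, whose Jacobian is the bordered Hessian.

Count the $\lambda_j$ among the $y$ variables. There are $n+q\le2n$ unknowns. The first $n$ equations have grade $2$, so the grades sum to at most $3n$. Proposition 4.2 gives
$$M\le\big(2^{n+1}(3n+2)\big)^{2n}b^{2n}D^m\le B(n,b)\,D^m.\qquad∎$$

**Proposition 4.4** If $f_1,\dots,f_s:\mathbb R^m\to\mathbb R$ have type $(N,b,D)$, then $\{x:f_1(x)\cdots f_s(x)\ne0\}$ has at most
$$(s+1)^m\,B\big(m(N+1),b\big)\,D^m$$
connected components.

*Proof.* Take finitely many components, and a point in each. Choose $\varepsilon_i>0$ smaller than the value of $|f_i|$ at each of these points. By Fact B we may do this so that no $m+1$ of the equations $|f_i|=\varepsilon_i$ have a common solution.

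For $I\subseteq\{1,\dots,s\}$ with $|I|\le m$, let
$$Z_I=\{x:f_i(x)^2=\varepsilon_i^2\text{ for all }i\in I\}.$$
Use separate auxiliary variables for the different $f_i$, $i\in I$. This exhibits $Z_I$ as a projection of the solution set of a system of type $(mN,b,D)$. By Proposition 4.3, $Z_I$ has at most $B(m(N+1),b)D^m$ components.

For each chosen component $U$, the set
$$K_U=\{x\in U:|f_i(x)|\ge\varepsilon_i\text{ for all }i\}$$
is nonempty and closed in $\mathbb R^m$. Take a point of $K_U$ at which the set $I$ of indices giving equality is as large as possible. Then $|I|\le m$. By maximality, the remaining inequalities are strict throughout $K_U\cap Z_I$. This set is therefore both open and closed in $Z_I$, so it contains a component of $Z_I$.

The sets $K_U$ are disjoint, so different $U$ give different pairs consisting of a set $I$ and a component of $Z_I$. There are at most $(s+1)^m$ choices of $I$. ∎

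### 4.3 Polynomial Partitions

We recall the construction of [8], in order to have an explicit constant.

**Proposition 4.5** For every finite $X\subset\mathbb R^m$ and every integer $J\ge1$, there is a nonzero polynomial $g$ of degree at most $4m^22^{J/m}$ with the following property. The set $\{g\neq0\}$ is a disjoint union of $2^J$ open sets ("cells"), each containing at most $2^{-J}|X|$ points of $X$.

*Proof.* At step $j$, use Fact D to bisect the $2^{j-1}$ subsets of $X$ determined by strict signs of $g_1,\dots,g_{j-1}$. Since $\binom{\delta+m}m\ge(\delta/m)^m$, a polynomial $g_j$ of degree at most $\lceil m2^{j/m}\rceil\le2m2^{j/m}$ suffices.

Let $g=g_1\cdots g_J$, and let the cells be the sets on which $g_1,\dots,g_J$ have prescribed strict signs. The degree bound follows by summing a geometric series and using $1-2^{-1/m}\ge1/(2m)$. ∎

## 5 Proofs

### 5.1 A Bound That Does Not Count Parameters

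Theorems 1–3 follow from a statement about arbitrary classes of functions.

**Theorem 5** *If every member of a class $\mathcal F$ of functions on $\mathbb R^m$ has type $(N,b,D)$, then*
$$\mathrm{VC}(\mathcal F)\le2^{O(m^2N^2+mN\log b)}\,D^m .$$

*Proof.* Put
$$B=B\big(m(N+2),b\big),\qquad K=\big\lceil\log_2\big(4(8m^2)^mB\big)\big\rceil,\qquad s=2K,\qquad\Delta=8m^2D.$$
Then $K=O(m^2N^2+mN\log b)$. We show that no set $X$ of size $n\ge2^{s+3}D^m$ is shattered. Suppose that one is.

*General position.* Choose $2^n$ functions that shatter $X$, and subtract a small positive constant from each. The resulting functions have type $(N+1,b,D)$ and realize every vector of strict signs on $X$. By continuity they still do so after a small displacement of the points.

We may therefore assume that the interpolation determinant in degree $\Delta$ is nonzero for every $\binom{\Delta+m}{m}$ points of $X$. A nonzero polynomial of degree at most $\Delta$ then vanishes at fewer than
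$$\binom{\Delta+m}{m}\le(16m^2D)^m\le n/2$$
points of $X$.

*Many large cells.* Choose $J$ with $D^m<2^J\le2D^m$, and apply Proposition 4.5. The polynomial $g$ has degree at most $\Delta$, so the cells contain at least $n/2$ points in all.

Call a cell *large* if it contains at least $n/2^{J+2}$ points. The other cells together contain at most $n/4$ points, so the large ones contain at least $n/4$. No cell contains more than $n/2^J$ points. Hence there are at least $2^{J-2}$ large cells, and each contains at least $n/2^{J+2}\ge2^s$ points.

*Subdividing the cells simultaneously.* In each large cell choose $2^s$ points of $X$, and label them bijectively by the vectors in $\{-1,1\}^s$. For each $i\le s$, one of our $2^n$ functions has, at every labeled point, the sign given by the $i$th coordinate of the label. Call it $f_i$.

Two labeled points in different cells are separated by $\{g=0\}$. Two labeled points in the same cell give opposite signs to some $f_i$. Hence $\{gf_1\cdots f_s\ne0\}$ has at least
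$$2^{J-2+s}>2^{s-2}D^m$$
connected components.

*The upper bound.* The $s+1$ functions $g,f_1,\dots,f_s$ all have type $(N+1,b,\Delta)$. Proposition 4.4 gives
$$2^{s-2}D^m<(s+2)^m\,B\,(8m^2)^mD^m .$$
The factor $D^m$ cancels, leaving $2^{2K}<(2K+2)^m2^K$, that is,
$$K<m\log_2(2K+2).$$
But $K\ge90m^2$, so $m\le\sqrt K/9$, while $\log_2(2K+2)\le9\sqrt K$. This is a contradiction. ∎

### 5.2 The VC Results

We first remove any discontinuities of the activations.

**Lemma 5.1** For an admissible skeleton $S$ there is a continuous function $\Psi:\mathbb R^t\times\mathbb R\to\mathbb R$ with two properties.

1. Its graph is a projection of a set defined by polynomial equations and special equations of kinds (i) and (ii).
2. For each $v$, and all sufficiently small $\eta>0$, we have $\Psi(v,\eta)>0$ if and only if $\Phi_S(v)>0$.

*Proof.* If all activations are continuous, take $\Psi(v,\eta)=\Phi_S(v)$. Its graph is described by the equations of Definition 2.1, with Fact A applied to the graph of each exp-definable activation.

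Otherwise $Y=\{\Phi_S>0\}$ is exp-definable. By Fact B, write $Y=\bigcup_l(A_l\setminus A_l')$ as a finite union, with at least one term, where $A_l$ and $A'_l$ are closed and exp-definable. Let $\delta_A(v)=\min(1,\operatorname{dist}(v,A))$, with $\delta_\emptyset=1$, and put
$$\Psi(v,\eta)=\max_l\ \min\big(\eta-\delta_{A_l}(v),\ \delta_{A_l'}(v)-\eta\big).$$
For small $\eta>0$, the $l$th minimum is positive if $v\in A_l\setminus A_l'$ and negative otherwise. The function $\Psi$ is continuous and exp-definable, so Fact A gives the first property. ∎

*Proof of Theorem 1 and of the VC bound in Theorem 3.* For fixed $w$, each component of $p(w,\cdot)$ is an arctangent sum of height at most $D$. Here $D=d$ in Theorem 1, and $D=(2h+1)d\le 3hd$ in Theorem 3.

Adjoin the equations $v_i=p_i(w,x)$, of kind (iii), to the description of the graph of $\Psi$. This shows that all the functions
$$x\mapsto\Psi(p(w,x),\eta),\qquad w\in\mathbb R^r,\ \eta>0,$$
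have a common type $(N,b',D)$, where $N$ and $b'$ depend only on $S$.

Shattering a finite set involves only finitely many pairs $(w,x)$. By Lemma 5.1, every set shattered by $\mathcal A$ is therefore shattered by these functions. Theorem 5 gives the required bounds.

For the explicit constant in Theorem 1 we describe $\beta(w,\cdot)$ directly. The equations
$$z_l=\sum_\alpha p_{l,\alpha}(w,x)\,y^\alpha$$
have bidegree $(d,b)$. An arctangent unit adds one equation of kind (ii). A unit with activation $\sigma_s$ or $\tanh$ adds the special equation $u_le^{-z_l}=1$ and, respectively,
$$y_l(1+u_l)=u_l\qquad\text{or}\qquad y_l(u_l^2+1)=u_l^2-1 .$$
Thus $\beta(w,\cdot)$ has type $(3k+1,b,d)$, and Theorem 5 gives the stated constant. ∎

*Proof of Corollary 3.1.* The upper bound follows from $d^m\le m!\binom{m+d}m$.

For the lower bound, choose $v_+$ and $v_-$ with $\Phi_S(v_+)>0\ge\Phi_S(v_-)$. Choose $\binom{m+d}m=r/t$ points at which polynomials of degree $d$ can take arbitrary values. Since $\mathcal A$ is full, $p(w,\cdot)$ can be made equal to $v_+$ on any given subset of these points and to $v_-$ on the rest. ∎

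### 5.3 Pseudo-Dimension Bounds

Suppose that the points $(x_i,u_i)$ are shattered by the functions $\beta(w,x)-u$. Given a set $I$ of indices, choose $w$ realizing $I$ and $w'$ realizing its complement. Then $\beta(w,x_i)-\beta(w',x_i)$ is positive for $i\in I$ and negative otherwise. So the $x_i$ are distinct, and they are shattered by the differences $\beta(w,\cdot)-\beta(w',\cdot)$.

These differences are computed by an architecture containing two copies of the hidden units of $\mathcal A$. Its skeleton is admissible and depends only on $S$. Its input degree is $d$, and its wide layer, if there is one, has $2h$ units. Section 5.2 now gives Theorem 2 and the pseudo-dimension bound in Theorem 3. The inequality $\mathrm{VC}\le\mathrm{PD}$ follows by taking all $u_i=0$. ∎

### 5.4 Prescribed Weights

For Theorem 4 we return to weight space. Fix an input $x$. The argument of each of the $k+1$ nodes beyond the first layer is a sum of two terms:

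- an arctangent sum in $w$ of height at most $2h+1$;
- a linear combination of the outputs of earlier units beyond the first layer, with coefficients affine in $w$.

The first term is an arctangent sum because the coefficients leaving the first layer are constants. It costs one equation of kind (iii), however large $h$ is. Encoding the other units as in Section 5.2, we find that $w\mapsto\beta(w,x)-\eta$ has type $(4k+3,\,3,\,2h+1)$ on $\mathbb R^r$, for every real $\eta$.

Let $x_1,\dots,x_n$ be shattered. For small $\eta>0$, the functions $\beta(\cdot,x_i)-\eta$ take all $2^n$ vectors of strict signs. Proposition 4.4, applied in dimension $r$, gives
$$2^n\le(n+1)^r\,B\big(4r(k+1),3\big)\,(2h+1)^r .$$
Hence
$$n\le r\log_2(n+1)+O\big(r^2(k+1)^2+r\log(2h)\big).$$
Since $r\log_2(n+1)\le n/2+O(r^2)$, Theorem 4 follows. ∎

## 6 A Counterexample

The finiteness theorem of [17] also allows restricted analytic activations. Theorem 1 cannot be extended to them, even if $d^m$ is replaced by a much larger function. The construction adapts one of Gwoździewicz, Kurdyka and Parusiński [9]; see also [4].

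**Proposition 6.1** For every function $G$ from the positive integers to the positive integers, there is a restricted analytic activation $\sigma$ with the following property. For infinitely many $d$, the networks with one input and one hidden unit
$$x\mapsto\sigma(x+a)-P(x),\qquad a\in\mathbb R,\quad\deg P\le d,$$
have VC dimension at least $G(d)$.

*Proof.* We construct integers $d_0<d_1<\cdots$ and real polynomials $S_j$ of degree at most $d_j$, starting from $d_0=1$ and $S_0=0$.

At stage $j$ put $n=G(d_j)$. Choose points $x_1,\dots,x_n$, and shifts $a_v$ for $v\in\{-1,1\}^n$, so that the numbers $x_i+a_v$ are distinct and lie in $(-1,1)$. Let $T_j$ be a real polynomial with $T_j(x_i+a_v)=v_i$ for all $i$ and $v$. Choose $\varepsilon_j>0$ such that
$$\varepsilon_j\max_{z\in\mathbb C,\ |z|\le j+1}|T_j(z)|\le2^{-j-1}\min(1,\varepsilon_0,\dots,\varepsilon_{j-1}).$$
Put $S_{j+1}=S_j+\varepsilon_jT_j$, and take $d_{j+1}>\max(d_j,\deg T_j)$.

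The $S_j$ converge locally uniformly to an entire function. Let $\sigma$ equal this function on $[-1,1]$ and zero elsewhere. On $[-1,1]$ we have
$$|\sigma-S_j-\varepsilon_jT_j|\le\varepsilon_j/2 .$$
For the points and shifts of stage $j$, the number $\sigma(x_i+a_v)-S_j(x_i+a_v)$ therefore has sign $v_i$. Since $S_j(x+a_v)$ has degree at most $d_j$ in $x$, the $G(d_j)$ points are shattered. ∎

Each of these architectures has finite VC dimension, by [17]. Within the class covered by that theorem, exp-definable activations thus give linear growth for full architectures on a fixed skeleton and input space, whereas restricted analytic ones can exceed any prescribed rate.
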